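# Learning Halfspaces at the Exact Malicious Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under malicious noise of rate $\eta$, no learner can guarantee error below $\frac{\eta}{2(1-\eta)}$. We show that this value, constant included, is attained in fully polynomial time for origin-centered halfspaces under every isotropic log-concave distribution that the learner can sample. For any fixed $\eta_0<1/2$ and all $\eta\le\eta_0$, our algorithm has error $\frac{\eta}{2(1-\eta)}+\epsilon$ and runs in time $\mathrm{poly}(n,1/\epsilon)$. The best published polynomial-time guarantee was $O(\eta)+\epsilon$, which is meaningful only for small $\eta$.

The proof rests on a rigidity theorem for mixtures of halfspaces. It implies that an adversary who comes close to the limit must spend nearly all of its noise imitating one rival halfspace. In that case a separate iteration pays for its own estimation error out of the noise that the adversary places elsewhere.

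## 1 Introduction

Kalai, Klivans, Mansour and Servedio [15] gave two kinds of algorithms for learning a halfspace from corrupted data. Their polynomial regression algorithm comes within $\epsilon$ of the best possible agnostic error, but the exponent of its running time grows with $1/\epsilon$. Their averaging algorithms run in fully polynomial time and withstand malicious noise, but they are far from optimal in error.

For agnostic learning there is now strong evidence that one must choose between these two kinds of guarantee, even under the Gaussian distribution [11, 13]. A malicious adversary controls examples as well as labels, so one might expect the same difficulty there. We ask whether this is so: *must a fully polynomial-time learner give up any of the error rate that is achievable against malicious noise?* For origin-centered halfspaces under a log-concave distribution that can be sampled, the answer is no.

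### 1.1 Malicious Noise.

In Valiant's model [24] there is a target $f$ and a distribution $\mu$. Independently on each request, with probability $1-\eta$ the learner receives a clean example $(x,f(x))$ with $x\sim\mu$. Otherwise it receives a pair chosen by an unbounded adversary who knows $f$, $\mu$ and the learner's state. The error of a hypothesis $h$ is $\Pr_\mu[h\ne f]$. We write
$$\beta_\eta=\frac{\eta}{2(1-\eta)}.$$

Kearns and Li [16] showed that distribution-free learners with deterministic hypotheses cannot beat $2\beta_\eta$. Cesa-Bianchi *et al.* [6] identified $\beta_\eta$ as the limit for randomized hypotheses. Blanc [4] recently attained $\beta_\eta+\epsilon$ for every VC class, given an oracle for empirical risk minimization. For halfspaces, that oracle solves an intractable agnostic learning problem.

Among efficient algorithms, that of [15] reaches error $\epsilon$ on the sphere at noise rate about $\epsilon/n^{1/4}$. Klivans, Long and Servedio [17] made the dependence on $n$ polylogarithmic and treated isotropic log-concave distributions. Awasthi, Balcan and Long [1] obtained error $O(\eta)+\epsilon$ for these distributions. Diakonikolas, Kane and Stewart [12] obtained the same bound for Gaussian halfspaces with arbitrary thresholds. Sharp constants have been studied for the stronger model of nasty noise [4, 19, 20], where the limit for a fixed distribution is $\eta>\beta_\eta$.

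We work in the fixed-distribution setting, as in [4, 19]: the learner can draw clean *unlabeled* points from $\mu$. This is automatic when $\mu$ is an explicit distribution such as the one in [15]. The algorithm of [1] does not need this access.

### 1.2 Our Main Technique.

The standard attack picks a rival halfspace at distance $2\beta_\eta$ from the target and supplies the rival's labels wherever the two disagree. We call two such halfspaces a *hard pair*. Our algorithm is based on two facts.

- Every nearly optimal attack is close to the standard one. A computation of *constant* relative accuracy therefore either beats $\beta_\eta$ by a constant factor or locates a hard pair.
- Given a hard pair, the examples can be split in two so that the standard attack contaminates only one part. Suppose noise of mass $\sigma$ falls in the other part. Then a median-like rule gains $\sigma$, and the inaccuracy caused by this noise costs only a small fraction of $\sigma$ in the next round. These terms telescope.

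Several ingredients come from earlier work. Localization to a band is from [1], and Daniely [7] combined it with a constant-accuracy computation inside the band. We use the polynomial filter of [12, 19]. Searching a small subspace extracted from moments follows [9, 10], and growing that subspace cell by cell follows [8]. The polynomials of Section 4.1 and their variance bound are those of Liu and Li [21]. The balancing rule of Section 5 is an analogue of the median, whose bias is minimax in one dimension [14].

### 1.3 Our Main Results.

**Theorem 1** *Fix $\eta_0<1/2$. There is an algorithm with the following guarantee for every isotropic log-concave $\mu$ on $\mathbb R^n$ and every target $f(x)=\mathrm{sgn}(w\cdot x)$. Given $\eta\le\eta_0$, examples with malicious noise of rate at most $\eta$, and unlabeled draws from $\mu$, it outputs with probability $1-\delta$ a Boolean hypothesis of error at most $\beta_\eta+\epsilon$. It runs in time $\mathrm{poly}(n,1/\epsilon,\log\frac1\delta)$, where the polynomial depends only on $\eta_0$.*

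The theorem covers the uniform distribution on the sphere, since multiplying each example by an independent random radius makes that distribution Gaussian. The argument of [6, 16] shows that the bound is exact for each individual $\mu$.

**Theorem 2** *Let $n\ge2$ and $\eta<1/2$, and let $\mu$ have a density. For every learner, even one that knows $\mu$, there are an origin-centered target and an adversary that force error at least $\beta_\eta$ with probability at least $1/2$.*

Thus, for a desired error $e$ bounded away from $1/2$, the critical noise rate is exactly $2e/(1+2e)$. A rate that is $\Delta$ below it can be tolerated in time $\mathrm{poly}(n,1/\Delta)$.

We count real arithmetic operations. The degree of our polynomial is a very large constant that we have not estimated, and our hypothesis is not a halfspace.

## 2 Preliminaries

Write $f_u(x)=\mathrm{sgn}(u\cdot x)$, with $\mathrm{sgn}(0)=1$. The target is $f=f_w$ with $|w|=1$. Until Section 6, hypotheses may take values in $[-1,1]$. We put $d(g,h)=\frac12\mathbf E|g-h|$, with respect to the distribution under discussion. For Boolean functions,
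$$d(f,g)+d(f,h)=d(g,h)+2\Pr[f\ne g=h].\tag{1}$$
The letters $c,C$ denote positive constants whose values may change. They are absolute through Section 4 and may depend on $\eta_0$ afterwards. The symbol $\asymp$ means equality up to such constants.

### 2.1 Log-concave distributions.

**Fact 1 ([22, 18])** *Every marginal of dimension at most 4 of an isotropic log-concave distribution has a density $p$ with*
$$c\,\mathbf 1[|x|\le c]\le p(x)\le Ce^{-c|x|}.\tag{2}$$

Let $u_0$ be a unit vector and $0<s\le1$. The *band distribution* is obtained by conditioning $\mu$ on $B=\{|u_0\cdot x|\le s\}$ and stretching the $u_0$ coordinate by $1/s$. For $\omega\perp u_0$, a halfspace with normal $u_0+s\omega$ has normal $u_0+\omega$ in the new coordinates.

We have $cs\le\mu(B)\le2s$. On a subspace containing $u_0$, the band distribution has marginal density $s\,p(st,z)\mathbf 1[|t|\le1]/\mu(B)$. Hence all of its marginals of dimension at most 3 satisfy (2), with absolute constants. We call a log-concave distribution with this property *regular*, fixing the constants so that isotropic log-concave distributions are also regular.

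Let $\nu$ be regular. By polar integration, a cone determined by three linear forms has $\nu$-measure comparable to its Gaussian measure. Under the Gaussian, $d(f_u,f_v)=\angle(u,v)/\pi$. Together with (1), this gives
$$d(f_u,f_v)\asymp\angle(u,v),\qquad \nu(f_w\ne f_u=f_v)\asymp\angle(w,u)+\angle(w,v)-\angle(u,v).\tag{3}$$
The same integration shows that if $\angle(u,u_0)\le C\beta$, then
$$\mu\big(f_u\ne f_{u_0},\ |u_0\cdot x|>K\beta\big)\le C\beta e^{-cK}.\tag{4}$$

The next fact is the recently proved Kannan–Lovász–Simonovits conjecture.

**Fact 2 ([3, Theorem 1.1]; see also [2])** *For log-concave $\nu$ and locally Lipschitz $g\in L^2(\nu)$, we have $\mathrm{Var}_\nu(g)\le C\|\mathrm{Cov}(\nu)\|_{op}\,\mathbf E_\nu|\nabla g|^2$.*

**Fact 3 (displacement interpolation [23])** *Let $\nu$ be log-concave and let $\nu(A_0),\nu(A_1)\ge\alpha$. There is a coupling $(X_0,X_1)$ of $\nu(\cdot|A_0)$ and $\nu(\cdot|A_1)$ such that for each $t\in[0,1]$, the law of $X_t=(1-t)X_0+tX_1$ is at most $\nu/\alpha$.*

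To see this, take $X_1=T(X_0)$ for the Brenier map $T$. Since $\det((1-t)I+t\,DT)\ge(\det DT)^t$, the densities along a trajectory satisfy $p_t(X_t)\le p_0(X_0)^{1-t}p_1(X_1)^t$. Log-concavity then gives the bound.

**Fact 4 ([1])** *Let $\mu$ be isotropic log-concave and let the malicious noise rate be at most $c\epsilon'$. In time $\mathrm{poly}(n,1/\epsilon',\log\frac1\delta)$ one can find, with probability $1-\delta$, a unit vector $u_0$ with $d(f,f_{u_0})\le\epsilon'$.*

### 2.2 Samples and sampling error.

We may assume that $\epsilon$ is small in terms of $\eta_0$. Fix a rational $\beta\in[\beta_\eta+\epsilon/4,\ \beta_\eta+\epsilon/2]$ with denominator $O(1/\epsilon)$. It is bounded away from $1/2$.

A *batch* is a measure $G$ consisting of $(1+2\beta)M$ examples, each of weight $1/M$. Since $(1+2\beta_\eta)(1-\eta)=1$, with high probability at least $M$ of them are clean. In that case
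$$G=G_0+N,$$
where $G_0$ is the empirical distribution of the first $M$ clean examples and $N\ge0$ has mass exactly $2\beta$. The points of $G_0$ are independent. We assume nothing else about $N$.

We write $\xi$ for any error term that can be made smaller than a prescribed inverse polynomial in $n/\epsilon$ by taking polynomially many samples. Its value may change from line to line. With probability $1-\xi$, the following estimates have error $\xi$, both for $G_0$ and for a clean unlabeled sample.

- The probabilities of all Boolean combinations of a constant number of halfspaces. This follows from the VC theorem.
- The means of polynomially many functions of polynomial variance that are fixed before the sample is drawn. This follows from Chebyshev's inequality.
- The values $\mathbf E_\nu|a\cdot x|$ for all $|a|\le C$, where $\nu$ is a band distribution fixed in advance. This follows from symmetrization and contraction.

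Polynomials of degree $k$ satisfy $\|p\|_4\le C_k\|p\|_2$ under log-concave distributions [5]. Applying the second item to products of orthonormal polynomials shows that $\mathbf E_\nu p^2$ is estimated within a factor $1\pm\xi$ for all $p$ of a fixed degree.

We condition on these events. Our algorithms compute all quantities involving $\mu$ or $\nu$ from the unlabeled sample. To *restrict* a batch to a band $B$, we discard the points outside $B$, stretch the rest, and divide their weights by $\mu(B)$. Our bands have mass $\Omega(\epsilon)$, so the estimates survive restriction.

### 2.3 Outlier removal.

We include the standard proof of the following lemma (cf. [12, 19]).

**Lemma 5** *Fix $k$ and $\Lambda>2$. Let $G=G_0+N$ be finitely supported, with $\int p^2dG_0\le2\mathbf E_\nu p^2$ for all $p$ of degree at most $k$. In polynomial time we can find $0\le Q\le G$ such that $\int p^2dQ\le2\Lambda\,\mathbf E_\nu p^2$ for all such $p$. The mass removed from $G_0$ is at most $\frac{2}{\Lambda-2}$ times the mass of $N$.*

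**Proof:** From unlabeled data, compute a quadratic form $q$ with $\mathbf E_\nu p^2\le q(p)\le2\mathbf E_\nu p^2$. Start with $Q=G$. While an eigenvalue computation finds $p$ with $\int p^2dQ>\Lambda q(p)$, multiply each weight by $1-p(x)^2/\max_{\mathrm{supp}\,Q}p^2$. Each step deletes a point. At most a $2/\Lambda$ fraction of the mass removed in each step comes from $G_0$. ■

## 3 Mixtures of halfspaces that take three values

The average of two halfspaces takes only the values $-1,0,1$. We show that, approximately, no other mixture does so nontrivially. In this section halfspaces may have thresholds and may be constant.

**Theorem 3** *Let $\nu$ be regular, let $0<\alpha<1$, and let $0<r\le c\alpha^2$. Let $\lambda$ be a distribution over halfspaces and put $F=\mathbf E_{g\sim\lambda}g$. Suppose that $\|F-h\|_1\le r^6$ for some $h:\mathbb R^n\to\{-1,0,1\}$ with $\nu(h=0)\ge\alpha$ and $\nu(h\ne0)\ge2\alpha$. Then there are a decomposition $\lambda=\frac12(\lambda_1+\lambda_2)$ and Boolean functions $g_1,g_2$ with*
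$$\mathbf E_{g\sim\lambda_i}\,d(g,g_i)\le Cr/\alpha\qquad(i=1,2).$$

**Proof:** By symmetry assume $\nu(h=1)\ge\alpha$. Apply Fact 3 to $A_0=\{h=1\}$ and $A_1=\{h=0\}$. Cut the segment from $X_0$ to $X_1$ into $m=\lceil r^{-5}\rceil$ equal steps, and let $\Delta_j$ denote the increment of a function over step $j$.

The integer-valued function $h$ goes from 1 to 0, so $\sum_j(\Delta_jh)^2\ge1$. Also $\mathbf E|F(X_t)-h(X_t)|\le r^6/\alpha$ for each $t$. Therefore
$$\mathbf E\sum_j(\Delta_jF)^2\ge1-8mr^6/\alpha\ge1-Cr/\alpha.$$
Draw $g,g'\sim\lambda$ independently of each other and of the segment. The left side equals $\mathbf E\sum_j\Delta_jg\,\Delta_jg'$. A halfspace changes sign at most once along a segment. So if $\mathcal E$ is the event that $g$ and $g'$ change sign at the same step and in the same direction, then
$$\Pr[\mathcal E]\ge\tfrac14-Cr/\alpha.\tag{5}$$

We claim that $\Pr[\mathcal E\mid g,g']\le Cr/\alpha$ whenever $d(g,g')>r$. If $d(g,g')\ge1-r$, this holds because $\mathcal E$ implies $g(X_0)=g'(X_0)$. Constants never change sign. So assume $r<d(g,g')<1-r$, and let $g,g'$ be the signs of $L=u\cdot x-\tau$ and $L'=u'\cdot x-\tau'$, with $u,u'$ unit vectors.

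Except with probability $Ce^{-c/r}/\alpha$, both $L$ and $L'$ vary by at most $1/r$ along the segment. In that case $\mathcal E$ forces one of $m$ grid points into $S=\{|L|\le r^4,\ |L'|\le r^4\}$. Each grid point has law at most $\nu/\alpha$, so it suffices to show $\nu(S)\le Cr^6$.

- Suppose $|u-u'|$ and $|u+u'|$ are both at least $r^2$. In the plane of $u,u'$, the set $S$ is a parallelogram of area at most $Cr^6$, and (2) applies.
- Otherwise, after negating $L'$ if necessary, $|u-u'|\le r^2$. Then
$$r<\nu(|L|\le|L-L'|)\le C\big(|\tau-\tau'|+r^{3/2}\big)+Ce^{-c/\sqrt r},$$
so $|\tau-\tau'|\ge cr$. On $S$ we thus have $|(u-u')\cdot x|\ge cr-2r^4$. This has probability at most $Ce^{-c/r}\le Cr^6$.

This proves the claim.

The probability that $g$ changes sign at all is at most
$$\Pr[g(X_0)=-1]+\Pr[g(X_1)=-1]\le\tfrac12+r^6/\alpha.$$
Combining this with (5) and the claim,
$$\tfrac14-Cr/\alpha\le\left(\tfrac12+r^6/\alpha\right)\sup_{g_1}\lambda\{g':d(g_1,g')\le r\}.$$
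Hence some $g_1$ has $\lambda$-mass at least $\frac12-Cr/\alpha$ within distance $r$. Let $\lambda_1$ be the half of $\lambda$ nearest to $g_1$, and let $\lambda_2$ be the other half, both normalized. The bound for $i=1$ follows.

The function $F_2=\mathbf E_{\lambda_2}g$ is within $Cr/\alpha$ in $L_1$ of $2h-g_1$, whose values are odd integers. So $\mathbf E(1-|F_2|)\le Cr/\alpha$. This is the required bound for $g_2=\mathrm{sgn}(F_2)$. ■

We will apply Theorem 3 to mixtures of a special form. Let $\mathcal R$ be the set of laws on $\mathbb R$ whose densities satisfy (2), with the constants in the definition of regularity. A *blurred halfspace* over a subspace $V$ is a function
$$F_{a,b,\rho}(x)=\mathbf E_{z\sim\rho}\,\mathrm{sgn}(a\cdot x+bz),\qquad a\in V,\quad b\ge0,\quad|a|^2+b^2=1,\quad\rho\in\mathcal R.$$

**Lemma 6** *In Theorem 3, suppose that $F$ is a mixture of blurred halfspaces with nonzero vectors $a$. Then two of these vectors, $a$ and $a'$, satisfy $\|F-\frac12(f_a+f_{a'})\|_1\le Cr/\alpha^2$.*

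**Proof:** Apply Theorem 3 to the halfspaces $g_z=\mathrm{sgn}(a\cdot x+bz)$ that make up the mixture. The function $\frac12(g_1+g_2)$ is within $Cr/\alpha$ of $h$, so $d(g_1,g_2)\le1-\alpha$. For each component $(a,b,\rho)$, put $\kappa=\mathbf E_z\min_id(g_z,g_i)$. The average of $\kappa$ over components is at most $Cr/\alpha$.

For independent $X\sim\nu$ and $z\sim\rho$, the pair $(a\cdot X/|a|,z)$ has density at most $Ce^{-c|\cdot|}$. Integrating over wedges gives
$$\mathbf E_z\,d(g_z,f_a)\le Cb,\qquad\mathbf E_z\,d(g_z,\mathrm{sgn}(z))\le C|a|.\tag{6}$$

On the interval $|z|\le c\min(1,|a|/b)$, the function $z\mapsto\nu(g_z=1)$ has slope at least $cb/|a|$, and $\rho$ has density at least $c$. The mean distance of this function from the two numbers $\nu(g_i=1)$ is therefore at least $c\min(|a|,b)$. So $\min(|a|,b)\le C\kappa$.

If $b\le|a|$, this says $b\le C\kappa$. Suppose instead that $b>|a|$, so that $|a|\le C\kappa$. The distances of the constants $+1$ and $-1$ from $\{g_1,g_2\}$ sum to at least $\alpha$, and $z$ takes each sign with probability at least $c$. By (6), $\kappa\ge c\alpha-C|a|$, and hence $\kappa\ge c\alpha$.

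In both cases $b\le C\kappa/\alpha$. By (6), the average of $d(g_z,f_a)$ is at most $Cr/\alpha^2$ under $\lambda$, and hence also under each $\lambda_i$. So each $g_i$ is within $Cr/\alpha^2$ of some $f_a$. ■

## 4 Beating the limit or finding a hard pair

This section treats noise of constant mass. Smaller noise rates will be reduced to this case by restricting to a band.

**Theorem 4** *Fix $\alpha>0$ and $0<r\le c\alpha^2$. Let $\nu$ be regular, and let $G=G_0+N$ be a batch for $\nu$ in which $N$ has mass at most $2\beta'+\xi$, where $2\alpha\le2\beta'\le1-3\alpha$. In polynomial time we can find one of the following:*

1. *a hypothesis $h$ with $d(f,h)\le\beta'-r^7$;*
2. *vectors $a,a'$ with $|d(f_a,f_{a'})-2\beta'|\le Cr/\alpha^2$ and $\nu(f\ne f_a=f_{a'})\le Cr/\alpha^2$.*

One cannot hope to confine the target to a subspace of constant dimension. On the solid cube $[-1,1]^n$, an adversary who supplies both labels on the slab $|x_1|\le2\beta'$ makes all the normals $e_1\pm2\beta'e_j$ plausible. We show instead that on a suitable small subspace the target looks like a blurred halfspace.

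Put $\gamma=r^{14}$. In this section sampling errors are absorbed into terms $C\gamma$.

Given a subspace $V$, take a box in $V$ that carries all but $\gamma$ of the marginal of $\nu$, and cut it into cubes of diameter at most $\gamma$. The *cells* are the preimages in $\mathbb R^n$ of these cubes and of the complement of the box. By (2), a halfspace with normal in $V$ is constant on every cell, apart from cells of total mass $C\gamma$.

For $x$ in a cell $R$ and $y=\pm1$, define
$$\ell_y(x)=\left(1-\frac{G(R\times\{y\})}{\nu(R)}\right)_+,\qquad \mathrm{def}(F)=\mathbf E_\nu\left[\frac{1+F}2\,\ell_{+}+\frac{1-F}2\,\ell_{-}\right].$$
The *deficit* $\mathrm{def}(F)$ charges $F$ for using a label that is too rare in the data to cover the whole cell. It is affine in $F$ and 1-Lipschitz in $L_1$.

On each cell, $(1-\ell_+-\ell_-)\nu(R)\le G(R)-\nu(R)\le N(R)+\xi$. Hence $\mathbf E(1-\ell_+-\ell_-)_+\le2\beta'+C\gamma$, and every set $D$ satisfies
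$$\nu(D)\le2\beta'+C\gamma+\int_D(\ell_++\ell_-)\,d\nu.\tag{7}$$

### 4.1 Finding the subspace.

Define symmetric tensors of polynomials $A_j(x)$ by the expansion
$$\frac{e^{t\cdot x}}{\mathbf E_\nu e^{t\cdot X}}=\sum_{j\ge0}\langle A_j(x),t^{\otimes j}\rangle.$$
Their coefficients are polynomials in the moments of $\nu$. We have $\mathbf E_\nu A_j=0$ for $j\ge1$. For a symmetric tensor $T$ we have $\partial_i\langle T,A_j\rangle=\langle T(e_i,\cdot),A_{j-1}\rangle$. Fact 2 and induction give
$$\mathbf E_\nu\langle T,A_j\rangle^2\le C^j\|T\|_F^2.\tag{8}$$
If $\rho$ is the law of $u\cdot X$, then $\langle A_j(x),u^{\otimes j}\rangle=A_j^\rho(u\cdot x)$. Here $A_j^\rho$ is the univariate polynomial defined in the same way from $\rho$. Its leading term is $z^j/j!$.

**Claim 7** *There are $k$ and $\tau>0$, depending only on $\gamma$, with the following property. If $\rho\in\mathcal R$ and a probability measure $\rho'$ satisfies $|\int A_j^\rho\,d\rho'|\le\tau$ for $1\le j\le k$, then $|\rho(J)-\rho'(J)|\le\gamma$ for every half-line $J$.*

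**Proof:** Otherwise take counterexamples $(\rho_k,\rho_k')$ with $\tau=1/k$. By (2), along a subsequence $\rho_k$ converges weakly and in all moments to some $\rho\in\mathcal R$. By induction on the degree, every moment of $\rho_k'$ converges to the corresponding moment of $\rho$. The law $\rho$ is determined by its moments and has no atoms. So both sequences of distribution functions converge uniformly to that of $\rho$, a contradiction. ■

**Lemma 8** *In polynomial time we can find subspaces $V_1,\dots,V_I$, where $I=\lceil\gamma^{-3}\rceil$, of dimension bounded in terms of $\gamma$, with the following property. For all but a $\gamma$ fraction of the indices $i$, some blurred halfspace $F$ over $V_i$ satisfies*
$$\sum_R\left|\int_R(f-F)\,d\nu\right|\le C\gamma\qquad\text{and}\qquad\mathrm{def}(F)\le C\gamma,\tag{9}$$
*where the cells and the deficit are those of $V_i$.*

**Proof:** Take $k,\tau$ from Claim 7. Apply Lemma 5 with $\Lambda=2+2/\gamma$ to obtain $Q$. This removes mass at most $\gamma$ from $G_0$.

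Let $V_1$ be any line. Suppose that $V_i$ has been constructed and has $m_i$ cells. For each cell $R$, consider three measures $\pi$ on $\mathbb R^n$: the restriction of $\nu$ to $R$, and the restrictions of $Q$ to $R\times\{1\}$ and $R\times\{-1\}$. For each of them and each $1\le j\le k$, form $T=\int A_j\,d\pi$. By Cauchy–Schwarz and (8),
$$\|T\|_F^2=\int\langle T,A_j\rangle\,d\pi\le(C\Lambda C^j)^{1/2}\|T\|_F,$$
so $\|T\|_F$ is bounded in terms of $\gamma$.

Put $\tau_i=\tau\gamma/(2m_i)$. Estimate each $T$ within $\tau_i$ in Frobenius norm, and view the estimate as an $n\times n^{j-1}$ matrix. Obtain $V_{i+1}$ by adding to $V_i$ all left singular vectors with singular value at least $\tau_i$. The number of vectors added is bounded in terms of $\gamma$ and $m_i$. So all the dimensions are bounded in terms of $\gamma$.

Let $u\perp V_{i+1}$ be a unit vector and let $\rho$ be the law of $u\cdot X$. Each of our measures satisfies $|\int A_j^\rho(u\cdot x)\,d\pi|\le\tau\gamma/m_i$. Write $|\pi|$ for its mass. For every half-line $J$,
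$$\big|\pi(u\cdot x\in J)-|\pi|\rho(J)\big|\le\gamma|\pi|+\gamma/m_i.\tag{10}$$
This follows from Claim 7 if $|\pi|\ge\gamma/m_i$, and it is trivial otherwise.

The components of $w$ in the spaces $V_{i+1}\cap V_i^\perp$ are orthogonal, so at most $\gamma^{-2}$ of them are longer than $\gamma$. Fix any other index $i$. Deleting that component and normalizing gives a vector $a+bu$ with $a\in V_i$, $b\ge0$, and $u\perp V_{i+1}$ a unit vector. Let $\rho$ be the law of $u\cdot X$ and let $F=F_{a,b,\rho}$. (If $b=0$, no $u$ is needed and any $\rho\in\mathcal R$ will do.)

Choose a point $x_R$ in each cell and put $J_{R,y}=\{z:\mathrm{sgn}(a\cdot x_R+bz)=y\}$. For $x\in R$ define
$$f'(x)=\mathrm{sgn}(a\cdot x_R+b\,u\cdot x),\qquad F'(x)=\rho(J_{R,+})-\rho(J_{R,-}).$$
Both $(a+bu)\cdot X$ and $a\cdot X+bz$ have bounded density. With (3), this gives $d(f,f')\le C\gamma$ and $\|F-F'\|_1\le C\gamma$.

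Write $E_{R,y}=R\cap\{f'=y\}$. Summing (10) over the cells,
$$\sum_{R,y}\big|\nu(E_{R,y})-\nu(R)\rho(J_{R,y})\big|\le C\gamma,$$
$$\sum_{R,y}\big|Q(E_{R,y}\times\{y\})-Q(R\times\{y\})\rho(J_{R,y})\big|\le C\gamma.$$
The first inequality gives the first part of (9). Using both inequalities and $Q\le G$,
$$\mathrm{def}(F')=\sum_{R,y}\rho(J_{R,y})\big(\nu(R)-G(R\times\{y\})\big)_+\le\sum_{R,y}\big(\nu(E_{R,y})-Q(E_{R,y}\times\{y\})\big)_++C\gamma.$$
The last sum is at most $d(f,f')+\xi$ plus the mass removed from $G_0$. This is at most $C\gamma$. ■

### 4.2 The algorithm and proof of Theorem 4.

For each $V_i$, take a $\gamma$-net of the unit vectors $(a,b)$ in which every $a$ is nonzero. Also take a finite $\gamma$-net of $\mathcal R$ in the uniform distance between distribution functions. Together these give a family of constant size that approximates every blurred halfspace over $V_i$ within $C\gamma$ in $L_1$. Below, $C_1$ and $C_2$ are sufficiently large absolute constants, chosen in that order.

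> **Algorithm `FindPair`:**
>
> 1. Compute $V_1,\dots,V_I$. Let $\mathcal F_i$ consist of the members of the net over $V_i$ with deficit at most $C_1\gamma$.
> 2. By linear programming, find $h_i:\mathbb R^n\to[-1,1]$, constant on cells, that minimizes $\mathrm{val}_i=\max_{F\in\mathcal F_i}\frac12(1-\mathbf E_\nu Fh_i)$. If $\mathcal F_i$ is empty, put $h_i=0$ and $\mathrm{val}_i=0$.
> 3. If $\mathrm{val}_i\le\beta'-2r^7$ for every $i$, output the average of the $h_i$.
> 4. Otherwise, search the nets for $a,a'$ such that $|d(f_a,f_{a'})-2\beta'|$ and $G(y\ne f_a(x)=f_{a'}(x))$ are both at most $C_2r/\alpha^2$. Output them.

For all but a $\gamma$ fraction of the indices, $\mathcal F_i$ has a member satisfying (9), and so $d(f,h_i)\le\mathrm{val}_i+C\gamma$. An output in Step 3 therefore has error at most $\beta'-r^7$. An output in Step 4 is also valid, because
$$\nu(f\ne f_a=f_{a'})\le G(y\ne f_a=f_{a'})+\xi.$$
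It remains to show that the search in Step 4 succeeds.

Suppose $\mathrm{val}_i>\beta'-2r^7$. By the minimax theorem, some mixture $F$ of members of $\mathcal F_i$ has
$$1-\sum_R\left|\int_RF\,d\nu\right|\ge2\beta'-4r^7-C\gamma.$$
Being a mixture of halfspaces with normals in $V_i$, the function $F$ is within $C\gamma$ in $L_1$ of its cell averages. So $\mathbf E(1-|F|)\ge2\beta'-Cr^7$.

Let $D=\{|F|\le1-r^7\}$. On $D$ both labels have weight at least $r^7/2$, so $\int_D(\ell_++\ell_-)\le2\,\mathrm{def}(F)/r^7\le Cr^7$. By (7), $\nu(D)\le2\beta'+Cr^7$. On the other hand,
$$2\beta'-Cr^7\le\mathbf E(1-|F|)\le r^7+\nu(D)-\int_D|F|\,d\nu.$$
It follows that $\int_D|F|\,d\nu\le Cr^7$ and $|\nu(D)-2\beta'|\le Cr^7$.

Let $h$ equal $0$ on $D$ and $\mathrm{sgn}(F)$ elsewhere. Then $\|F-h\|_1\le Cr^7\le r^6$, and Lemma 6 applies. It gives $a,a'$ with
$$|d(f_a,f_{a'})-2\beta'|\le Cr/\alpha^2,\qquad\mathrm{def}(f_a)+\mathrm{def}(f_{a'})\le Cr/\alpha^2.$$

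Finally, sum the inequality $G(R\times\{y\})\ge(1-\ell_y)\nu(R)$ over the cells on which both halfspaces are constant, and over the one or two labels that they use there. This shows that the examples agreeing with at least one of the two halfspaces have mass at least
$$1+d(f_a,f_{a'})-\mathrm{def}(f_a)-\mathrm{def}(f_{a'})-C\gamma\ge1+2\beta'-Cr/\alpha^2.$$
The total mass of $G$ is at most $1+2\beta'+\xi$. So the pair passes the test in Step 4. ■

## 5 Learning in the presence of a hard pair

We now return to the distribution $\mu$ and to batches with noise mass exactly $2\beta$.

**Theorem 5** *There is a constant $\theta>0$, depending only on $\eta_0$, with the following property. Suppose we are given unit vectors $p_+,p_-$ with*
$$|d(f_{p_+},f_{p_-})-2\beta|\le\theta^3\beta,\qquad\mu(f\ne f_{p_+}=f_{p_-})\le\theta^3\beta.\tag{11}$$
*Then in time $\mathrm{poly}(n,1/\epsilon)$ we can find $h$ with $d(f,h)\le\beta+\epsilon/8$.*

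The constants $c,C$ below do not depend on $\theta$, which is taken sufficiently small. Write $p_\pm=\cos\psi\,u_0\pm\sin\psi\,v_0$ with $u_0,v_0$ orthonormal. Applying (3) to the pairs $(p_+,p_-)$ and $(p_+,-p_-)$ gives
$$c\beta\le\psi\le\min(C\beta,\ \pi/2-c).$$
Let $\Gamma$ be the arc from $p_+$ to $p_-$. The distance $d$ is additive along $\Gamma$.

**Claim 9** *Some $q^*\in\Gamma$ satisfies $|w-q^*|\le\theta\beta$.*

**Proof:** Write $\angle(w,p_\pm)=A\mp t$, so that $|t|\le\psi$. By (3) and (11), $\psi\le A\le\psi+C\theta^3\beta<\pi/2$. Adding and subtracting the equations $w\cdot p_\pm=\cos(A\mp t)$ determines $w\cdot u_0$ and $w\cdot v_0$. For $q^*=\cos t\,u_0+\sin t\,v_0$ we get
$$w\cdot q^*=\cos^2t\,\frac{\cos A}{\cos\psi}+\sin^2t\,\frac{\sin A}{\sin\psi}\ge\frac{\cos A}{\cos\psi}\ge1-C\theta^3\beta^2.$$
Hence $|w-q^*|\le C\theta^{3/2}\beta\le\theta\beta$. ■

### 5.1 Averaging part of the sample.

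The following localized variant of the averaging algorithm in [15] uses only the examples whose labels agree with a given function.

**Lemma 10** *Let $\phi$ be a halfspace or its negation, fixed before the batch is drawn, and let $\sigma=N(y=\phi(x))$. Without knowing $\sigma$, we can compute in polynomial time a unit vector $\hat w$ with*
$$|\hat w-w|\le C\beta^{1/4}\sigma^{3/4}+\xi.$$

**Proof:** Let $\nu$ be the band distribution around $u_0$ with $s=\beta$. By Claim 9, $w$ is a positive multiple of $u_0+\beta\omega^*$ with $\omega^*\perp u_0$ and $|\omega^*|\le C$. In the stretched coordinates the target has normal $a^*=u_0+\omega^*$.

Restrict the batch to the band and keep only the examples with $y=\phi(x)$. The remaining noise has mass $\sigma'\le C\sigma/\beta$. Apply Lemma 5 with $k=2$ and $\Lambda=4$, and put
$$\hat\chi=2\int yx\,dQ-\mathbf E_\nu[\phi(x)x],\qquad\chi=\mathbf E_\nu[f(x)x].$$
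Since $2f\cdot\mathbf 1[f=\phi]=f+\phi$, the unfiltered clean examples alone would give $\chi$ within $\xi$.

The surviving noise and the removed clean examples each have mass at most $\sigma'$. Each also has fourth moment at most $C$ in every direction $u$, as one sees by taking $p=(u\cdot x)^2$. Hölder's inequality gives $|\hat\chi-\chi|\le C\sigma'^{3/4}+\xi$.

Now minimize the convex function $\mathbf E_\nu|a\cdot x|-a\cdot\hat\chi$ over $a=u_0+\omega$ with $\omega\perp u_0$ and $|\omega|\le C$. On this set, regularity gives
$$\mathbf E_\nu|a\cdot x|-a\cdot\chi=2\,\mathbf E_\nu\big[|a\cdot x|\,\mathbf 1[f_a\ne f]\big]\ge c|a-a^*|^2,$$
and the left side vanishes at $a^*$. So an approximate minimizer $\hat a=u_0+\hat\omega$ satisfies
$$c|\hat a-a^*|^2\le|\hat\chi-\chi|\,|\hat a-a^*|+\xi.$$
Thus $|\hat\omega-\omega^*|\le C\sigma'^{3/4}+\xi$. Let $\hat w$ be the normalization of $u_0+\beta\hat\omega$. ■

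### 5.2 The algorithm and proof of Theorem 5.

Define three subarcs of $\Gamma$:
$$\Gamma_\pm=\{q:d(f_q,f_{p_\pm})\le\beta/2\},\qquad\Gamma_0=\{q:|d(f_q,f_{p_+})-\beta|\le\beta/4\}.$$
It suffices to locate their endpoints within $\xi$.

> **Algorithm `Balance`:** Start with $a_\pm=p_\pm$. For $j=1,\dots,J=\lceil C/\epsilon\rceil$:
>
> 1. Let $\Pi_j=\mathrm{span}(a_+,a_-)$, and write $\bar q$ for the normalized projection of a vector $q$ onto $\Pi_j$. Put $\phi_j=f_{\bar v_0}$. Draw a fresh batch $G$.
> 2. Among the halfspaces $f_{\bar q}$ with $q\in\Gamma_0$, choose $h_j$ so that $d(h_j,\phi_j)$ is as close as possible to $1+\beta-G(y=\phi_j(x))$.
> 3. Apply Lemma 10 to $\phi_j$ and to $-\phi_j$ to obtain new vectors $a_+$ and $a_-$, respectively. If $a_\pm$ is farther than $2\theta\beta$ from $\Gamma_\pm$, reset it to $p_\pm$.
>
> Output $h=\frac1J\sum_jh_j$.

We first check that every plane $\Pi_j$ is close to the plane of $\Gamma$. The vectors $a_\pm$ are within $2\theta\beta$ of points $q_\pm\in\Gamma_\pm$, and $\sin\angle(q_+,q_-)\ge c\beta$. All angles within $\Gamma$ are at most $C\beta$. So every point of $\Gamma$ is a linear combination of $q_+$ and $q_-$ with coefficients bounded by $C$.

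Projection onto $\Pi_j$ therefore moves each point of $\Gamma$ by at most $C\theta\beta$. It moves $v_0=(p_+-p_-)/(2\sin\psi)$ by at most $C\theta$. In particular it is injective on the plane of $\Gamma$ and preserves the cyclic order of directions. By Claim 9,
$$e_j:=\mathrm{dist}(w,\Pi_j)\le C\theta\beta.\tag{12}$$

If $q^*$ lies in neither $\Gamma_+$ nor $\Gamma_-$, then every $h_j$ has error at most $(\frac34+C\theta)\beta<\beta$, and we are done.

Otherwise we may assume $q^*\in\Gamma_+$. The other case is symmetric, because $G$ has mass $1+2\beta$ and so the following two equations are equivalent:
$$d(h_j,\phi_j)=1+\beta-G(y=\phi_j),\qquad d(h_j,-\phi_j)=1+\beta-G(y=-\phi_j).$$

Let $\sigma_j=N(y=\phi_j(x))$ in round $j$, and put $s_j=\min(\sigma_j,\beta/5)$. The next two claims bound the gain and the loss due to this part of the noise.

**Claim 11** $d(f,h_j)\le\beta-s_j+Ce_j^2/\beta+\xi$.

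**Proof:** The quantity $d(f_{\bar q},\phi_j)$ decreases continuously as $q$ moves along $\Gamma_0$ toward $p_+$. If Step 2 chooses the endpoint nearest $p_+$, then $d(f,h_j)\le(\frac34+C\theta)\beta\le\beta-s_j$. Otherwise
$$d(h_j,\phi_j)\le1+\beta-G(y=\phi_j)+\xi.$$
We also have $G(y=\phi_j)\ge1-d(f,\phi_j)+\sigma_j-\xi$. By (1),
$$d(f,h_j)=d(h_j,\phi_j)-d(f,\phi_j)+2\mu(f\ne h_j=\phi_j)\le\beta-\sigma_j+2\mu(f\ne h_j=\phi_j)+\xi.$$

Write $h_j=f_{\bar q}$. The point $q^*$ lies on the shorter arc from $q$ to $v_0$, at angle at least $c\beta$ from $q$ and at least $c$ from $v_0$. Hence $\bar w$ lies on the shorter arc from $\bar q$ to $\bar v_0$, at angle at least $c\beta$ from both ends.

In a spherical right triangle, the square of the hypotenuse is at most the sum of the squares of the legs. So for $z\in\{\bar q,\bar v_0\}$ we have $\angle(w,z)\le\angle(\bar w,z)+Ce_j^2/\beta$. Now (3) gives $\mu(f\ne h_j=\phi_j)\le Ce_j^2/\beta$. ■

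**Claim 12** $e_{j+1}^2\le C\theta^{2/3}\beta s_j+\xi$.

**Proof:** If the error bound of Lemma 10 is at most $\theta\beta$, then the new $a_+$ is not reset, and that bound also applies to $e_{j+1}$. Together with (12), this shows that in all cases
$$e_{j+1}\le C\min\big(\theta\beta,\ \beta^{1/4}\sigma_j^{3/4}\big)+\xi.$$
If $\sigma_j\ge\beta/5$, use the first entry of the minimum. Otherwise use $\min(x,y)^2\le x^{2/3}y^{4/3}$. ■

For small $\theta$, the loss $Ce_{j+1}^2/\beta$ in round $j+1$ is at most the gain $s_j$ in round $j$, plus $\xi$. Summing Claim 11 over the rounds gives
$$d(f,h)=\frac1J\sum_jd(f,h_j)\le\beta+\frac{Ce_1^2}{\beta J}+\xi\le\beta+\epsilon/8.$$
This proves Theorem 5. ■

## 6 Proofs of the main results

**Proof of Theorem 1:** Take $\theta$ from Theorem 5. Let $K$ be a sufficiently large constant depending on $\theta$ and $\eta_0$. Put $\alpha=1/(2K)$ and $r=K^{-4}$.

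If $K\beta>1$, let $B=\mathbb R^n$ and $\nu=\mu$. Otherwise $\eta\le2\beta\le2/K$, and Fact 4 gives $u_0$ with $\angle(u_0,w)\le C\beta$. In that case let $B=\{|u_0\cdot x|\le K\beta\}$ and let $\nu$ be its band distribution.

In both cases $\beta\le\mu(B)\le2K\beta$, and $\beta'=\beta/\mu(B)$ satisfies $2\alpha\le2\beta'\le1-3\alpha$. Run `FindPair` on a fresh batch restricted to $B$.

Suppose it returns a hypothesis. Extend the hypothesis by $f_{u_0}$ outside $B$. By (4), its error is at most
$$\mu(B)(\beta'-r^7)+C\beta e^{-cK}\le\beta\big(1-K^{-28}+Ce^{-cK}\big)\le\beta.$$

Suppose instead that it returns a pair. Let $p_\pm$ be the corresponding unit normals in the original coordinates. Inside $B$, the two quantities in (11) are at most $C\mu(B)r/\alpha^2\le C\beta/K$.

If $B$ is a band, we must also bound the contribution from outside $B$. Here $\beta'\le C/K$, so both halfspaces are within $C/K$ of $f$ under $\nu$. By (3), their normals are within angle $C/K$ of $u_0$ in the stretched coordinates. Hence $p_\pm$ are within angle $C\beta$ of $u_0$. By (4), the outside contribution is at most $C\beta e^{-cK}$. So (11) holds for large $K$, and we run `Balance`.

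Thus, in time $\mathrm{poly}(n,1/\epsilon)$ and with probability at least $1-\epsilon/16$, we obtain a $[-1,1]$-valued hypothesis of error at most $\beta+\epsilon/8$. Repeat the procedure $O(\epsilon^{-2}\log\frac2\delta)$ times with fresh examples. A run that exceeds its time bound or finds nothing returns $0$. The success bound holds conditionally on the past. So by Azuma's inequality, with probability $1-\delta/2$ at most an $\epsilon/8$ fraction of the runs fail. The average $h$ of the outputs then has error at most $\beta+\epsilon/4$.

To make $h$ Boolean, we use the random threshold of [15] independently on many small regions (cf. [4]). Partition $\mathbb R^n$ according to $x_1$ into polynomially many slabs, each of mass at most $c\epsilon^2/\log\frac2\delta$. This is possible by (2). For each slab draw an independent uniform $t\in[-1,1]$, and predict $\mathrm{sgn}(h(x)-t)$ on that slab.

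The expected error is $d(f,h)$. By Hoeffding's inequality, with probability $1-\delta/2$ the error is at most $d(f,h)+\epsilon/4\le\beta_\eta+\epsilon$. ■

**Proof of Theorem 2:** Rotating $u$ to $-u$ changes the distance from $f_u$ continuously from 0 to 1. So there are two origin-centered halfspaces whose region of disagreement $D$ has mass $2\beta_\eta=\eta/(1-\eta)$. Whichever of them is the target, let the adversary draw $x\sim\mu(\cdot|D)$ and give it the wrong label.

On $D$ each label then appears with measure $(1-\eta)\mu$, so the data have the same law for both targets. The errors of any hypothesis against the two targets sum to at least $2\beta_\eta$. Hence for one of the targets the error is at least $\beta_\eta$ with probability at least $1/2$. ■

## 7 Directions for Future Work

The main question is whether clean unlabeled data can be dispensed with. We use it both to define the deficit and to balance the hypothesis in Section 5.

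A second question concerns arbitrary thresholds. Theorem 3 already allows them, but Section 5 does not handle a hard pair in which one halfspace is nearly constant.

It would also be useful to have a small explicit exponent, and to know when the hypothesis can itself be a halfspace. Finally, our proof of rigidity moves along line segments, and we do not know whether the exact limit is attainable in fully polynomial time on the Boolean cube.

## References

[1] P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 63(6), 2017.

[2] K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

[3] P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[4] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

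[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

[6] N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir, and H. U. Simon. Sample-efficient strategies for learning in the presence of noise. *J. ACM*, 46(5), 1999.

[7] A. Daniely. A PTAS for agnostically learning halfspaces. In *COLT*, 2015.

[8] I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. In *FOCS*, 2025.

[9] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. In *SODA*, 2018.

[10] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. In *COLT*, 2021.

[11] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. In *COLT*, 2021.

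[12] I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *STOC*, 2018.

[13] J. Huang and B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.

[14] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35(1), 1964.

[15] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37(6), 2008.

[16] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 22(4), 1993.

[17] A. Klivans, P. Long, and R. Servedio. Learning halfspaces with malicious noise. *J. Mach. Learn. Res.*, 10, 2009.

[18] A. Klivans, P. Long, and A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. In *RANDOM*, 2009.

[19] A. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.

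[20] A. Klivans, K. Stavropoulos, S. Tikhonov, and A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

[21] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

[22] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

[23] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128(1), 1997.

[24] L. Valiant. Learning disjunctions of conjunctions. In *IJCAI*, 1985.
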